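\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newcommand{\cmv}{Cluster-MarginV}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Batch Active Learning via Extreme Rays:\\ A Simpler Proof of the \cmv\ Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch active learner can save labels by querying near its current decision boundary and by choosing each batch to be diverse. Citovsky et al.\ (2021) quantified the saving for linear separators under isotropic log-concave distributions: a $\beta$-efficient sampler reduces the label complexity of margin-based learning by a factor $\beta$. Their proof combines Vapnik--Chervonenkis bounds inside the margin with a theorem of Balcan and Long on disagreement outside it. We give a short proof of the full guarantee that uses neither. For $\beta\le 1/2$, the definition of efficiency already halves the diameter of the version space. For $\beta>1/2$, the batch is large enough for a union bound over the extreme rays of the cone of consistent separators. The only imported property of log-concave distributions is that their three-dimensional marginals are log-concave, with density bounded below near the origin.
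\end{abstract}

\section{Introduction}

Labels are expensive, and so is retraining a model after each one. Large learning systems therefore request labels in batches. A good batch consists of points on which the model is uncertain and which do not repeat one another's information.

The Cluster-Margin algorithm of Citovsky et al.~\cite{cm} pursues both aims at batch sizes of up to a million. To explain its performance, they study a variant, \cmv, that collects points near the current separator and lets a sampler decide which of them to label. Their main theoretical result \cite[Theorem B.1]{cm} concerns samplers that leave a version space of diameter at most $\beta$ times the diameter left by a uniform batch. For realizable, isotropic log-concave data in $\R^d$, such a sampler reaches error $\epsilon$ with confidence $1-\delta$ using
\begin{equation}\label{eq:labels}
O\bigl(\beta\,(d+\log(1/\delta)+\log\log(1/\epsilon))\,\log(1/\epsilon)\bigr)
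\end{equation}
labels.

We reprove this result for the same algorithm, margin and batch schedules, and number of iterations, with absolute constants in the schedules. There are three simplifications.
\begin{itemize}
\item \textbf{No estimate involves $\beta$.} The case $\beta\le1/2$ follows from an inclusion of sets. In the other case, $\beta$ can be discarded.
\item \textbf{The error is not split at the margin.} We only need one point from the margin to refute a fixed bad separator with constant probability. Points near the origin of a three-dimensional projection supply that probability.
\item \textbf{No uniform convergence theorem is used.} By convexity, it is enough to test finitely many separators, each determined by $d-1$ points and independent of the rest of the batch.
\end{itemize}

\subsection{Related Work}

Margin-based learning with geometrically shrinking margins is due to Balcan, Broder and Zhang~\cite{bbz}. Balcan and Long~\cite{bl} extended it to log-concave distributions. The argument in \cite{cm}, which is the simplest earlier proof of \eqref{eq:labels} that we know, carries the factor $\beta$ through their analysis. Outside the margin it invokes \cite[Theorem 4]{bl}, which is proved by summing an exponential density bound over annuli and showing that a wide enough margin makes the sum small. Inside the margin it invokes VC bounds, which rest on symmetrization and a bound on the growth function. Lemma~\ref{lem:round} below replaces both steps. We keep the halving induction of \cite{bbz,bl} and the allocation of failure probabilities in \cite{bl}.

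The estimates in Lemma~\ref{lem:geometry} are known in substance from \cite{bl}, and we include their short proof. Working from upper and lower bounds on low-dimensional marginals is also the approach of Diakonikolas et al.~\cite{dktz} and of Zhang and Li~\cite{zl}, who treat noisy labels with other algorithms.

A union bound over hypotheses determined by a few sample points is the sample compression argument of Littlestone and Warmuth~\cite{lw,fw}. Clarkson~\cite{clarkson} uses the same principle in computational geometry. For homogeneous halfspaces in the plane, Kontorovich and Larsen~\cite{kl} control the version space by a union bound over its two sides. Plan and Vershynin~\cite{pv} use the convexity of cells, in a different way, to bound their diameters in random tessellations. Our contribution is to combine the compression count with a local lower bound inside the margin and the case distinction on $\beta$.

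The two other theorems of \cite{cm} (Theorems 4.2 and 4.3 there) concern the value of $\beta$ in particular examples. They play no part in the label complexity guarantee, and we do not revisit them.

\section{Algorithm}

Algorithm~\ref{alg:cmv} restates \cmv\ \cite[Algorithm 3]{cm}. Points are drawn from a distribution $\mathcal D$ on $\R^d$, and the label of $x$ is $\sign(w^*\cdot x)$ for an unknown unit vector $w^*$. We assume that $\mathcal D$ is \emph{isotropic log-concave}: it has mean zero, identity covariance, and a density whose logarithm is concave.

\begin{algorithm}[h]
\caption{\cmv\ \cite{cm}}\label{alg:cmv}
\begin{algorithmic}[1]
\REQUIRE Sampler $\mathcal V$, ratio $\gamma>1$, number of iterations $n$, margins $b_i$, batch sizes $k_{i+1}$.
\STATE $V_1\gets$ the unit sphere of $\R^d$.
\FOR{$i=1,\dots,n$}
\STATE Choose any $\hat w_i\in V_i$.
\STATE Draw a pool $X_i$ of $\lceil\gamma k_{i+1}\rceil$ independent points from $\mathcal D$ conditioned on $|\hat w_i\cdot x|<b_i$.
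\STATE Let $\mathcal V$ choose $S_i^b\subseteq X_i$ with $|S_i^b|=k_{i+1}$, and obtain its labels.
\STATE $V_{i+1}\gets$ the vectors in $V_i$ that classify $S_i^b$ correctly.
\ENDFOR
\RETURN $\hat w_n$, or any vector in $V_{n+1}$.
\end{algorithmic}
\end{algorithm}

The \emph{version spaces} $V_1\supseteq V_2\supseteq\cdots$ all contain $w^*$. Either choice of output lies in $V_n$.

\section{Theoretical Analysis}

We first recall how a sampler is compared with uniform selection, and then state the guarantee. Appendix~\ref{app:proof} contains the complete proof.

\subsection{$\beta$-efficient Sampling and Label Complexity}

For unit vectors $u,v$, let $\theta(u,v)$ be their angle, and let
\[
\rho(u,v)=\Pr_{x\sim\mathcal D}[\sign(u\cdot x)\ne\sign(v\cdot x)].
\]
The error of $w$ is $\rho(w,w^*)$, and diameters are measured in $\rho$. Write $V_i(S)$ for the vectors in $V_i$ that classify $S$ correctly, and put $D_i(S)=\diam V_i(S)$.

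\begin{definition}[after {\cite[Definition 4.1]{cm}}]
Let $S_i^u$ be a uniformly random subset of $X_i$ of size $k_{i+1}$. The sampler is \emph{$\beta$-efficient} on a run if, at every iteration $i$,
\begin{equation}\label{eq:eff}
D_i(S_i^b)\le\beta\,D_i(S_i^u).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ with the following property. Let $\mathcal D$ be isotropic log-concave on $\R^d$, where $d\ge4$. Let $c>0$ be any constant such that $c\,\theta(u,v)\le\rho(u,v)$ for all unit $u,v$. Given $\beta\in(0,1]$, $\epsilon\in(0,1/4)$ and $\delta\in(0,1)$, run Algorithm~\ref{alg:cmv} with any sampler and with
\[
n=\Bigl\lceil\log_2\frac1{c\epsilon}\Bigr\rceil,\qquad
b_i=\frac{C_1}{2^i},\qquad
k_{i+1}=\Bigl\lfloor2\beta C_2\Bigl(d+\log\frac{1+n-i}{\delta}\Bigr)\Bigr\rfloor .
\]
Then, outside an event of probability at most $\delta$, every run on which the sampler is $\beta$-efficient returns a separator of error at most $\epsilon$. The number of labels is at most $2\beta C_2\,n\,(d+\log(n/\delta))$, which is of order \eqref{eq:labels}.
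\end{theorem}

Taking \eqref{eq:eff} as given, as is done in \cite{cm}, yields Theorem B.1 of that paper. The rounding of $k_{i+1}$ is unspecified there. Our proof also permits rounding up, which costs at most $n$ more labels. The choice $\beta=1$, $S_i^b=S_i^u$ recovers the label complexity of \cite[Theorem 5]{bl}.

We treat efficiency as a property of a run because \eqref{eq:eff} compares random quantities. For $\beta<1$ it cannot hold with probability one: the uniform batch has a positive chance of being the best subset of the pool, and finitely many labels almost surely leave a positive diameter. Theorem~\ref{thm:main} avoids this degeneracy. A sampler that is efficient with probability $1-\eta$ succeeds with probability at least $1-\delta-\eta$. The theorem also holds if $D_i(S_i^u)$ in \eqref{eq:eff} is replaced by its mean, in the spirit of the examples in \cite{cm}; see Appendix~\ref{app:mean}.

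\section{Conclusion}

The guarantee for \cmv\ has two separate explanations. When $\beta\le1/2$, progress is forced by the efficiency assumption, whatever the margin or batch size. When $\beta>1/2$, a uniform batch would already make enough progress, as can be checked on the extreme rays of a cone. The question that remains is which practical samplers satisfy \eqref{eq:eff} with small $\beta$ at the prescribed batch sizes.

\begin{thebibliography}{11}
\bibitem{bbz} M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In \emph{COLT}, 2007.
\bibitem{bl} M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013. arXiv:1211.1082.
\bibitem{cm} G. Citovsky, G. DeSalvo, C. Gentile, L. Karydas, A. Rajagopalan, A. Rostamizadeh, and S. Kumar. Batch active learning at scale. arXiv:2107.14263, 2021.
\bibitem{clarkson} K. L. Clarkson. New applications of random sampling in computational geometry. \emph{Discrete \& Computational Geometry}, 2:195--222, 1987.
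\bibitem{dktz} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. In \emph{COLT}, 2020.
\bibitem{fw} S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Machine Learning}, 21:269--304, 1995.
\bibitem{kl} A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.
\bibitem{lw} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem{lv} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.
\bibitem{pv} Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. arXiv:1111.4452, 2011.
\bibitem{zl} C. Zhang and Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In \emph{COLT}, 2021. arXiv:2102.05312.
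\end{thebibliography}

\appendix

\section{Extended Theoretical Analysis}\label{app:proof}

We use two standard facts, neither of which concerns learning.

\begin{fact}[{\cite[Theorems 5.1 and 5.14]{lv}}]\label{fact:lv}
The orthogonal projection of an isotropic log-concave distribution onto an $m$-dimensional subspace is isotropic log-concave. Its density is at least $2^{-8m}$ on the ball of radius $1/9$ about the origin.
\end{fact}

\begin{fact}[Minkowski]\label{fact:cone}
If $a_1,\dots,a_k$ span $\R^d$, then the cone $\{w: a_j\cdot w\ge0\text{ for all }j\}$ is generated by its extreme rays. Each extreme ray is orthogonal to $d-1$ linearly independent vectors among the $a_j$.
\end{fact}

\subsection{Proof of Theorem~\ref{thm:main}}

Two lemmas precede the induction. The first collects everything we need about $\mathcal D$.

\begin{lemma}\label{lem:geometry}
There is an absolute constant $A\ge1$ with the following property. Let $u,v$ be unit vectors in a three-dimensional subspace $E$, and let $x_E$ be the projection of $x\sim\mathcal D$ onto $E$. Then, for all $b>0$,
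\begin{gather}
\theta(u,v)/A\;\le\;\Pr\bigl[(u\cdot x)(v\cdot x)<0,\ \|x_E\|\le1\bigr]\;\le\;\rho(u,v)\;\le\;A\,\theta(u,v),\label{eq:wedge}\\
\Pr\bigl[|u\cdot x|<b\bigr]\le Ab.\label{eq:band}
\end{gather}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:lv}, the density $f$ of $x_E$ is at least $a=2^{-24}$ on the ball $B\subset E$ of radius $1/9$ about the origin. For any $z\in E$, log-concavity gives $f\ge\sqrt{af(z)}$ on the ball $(z+B)/2$. The average of $\|y\|^2$ over that ball is at least $\|z\|^2/4$, so by isotropy
\[
4=\int_E(1+\|y\|^2)f(y)\,dy\;\ge\;\sqrt{af(z)}\;\frac{\vol B}{8}\Bigl(1+\frac{\|z\|^2}{4}\Bigr).
\]
Hence, for an absolute constant $a'$,
\[
a\,\mathbf 1_B(z)\le f(z)\le a'(1+\|z\|^2)^{-2}.
\]
Both bounds are radial and integrable on $E$. The set $\{z:(u\cdot z)(v\cdot z)<0\}$ covers a fraction $\theta(u,v)/\pi$ of each sphere about the origin, so integrating the bounds over it gives \eqref{eq:wedge}. The integral of the upper bound over $\{|u\cdot z|<b\}$ is at most $2ba'\int_{\R^2}(1+\|y\|^2)^{-2}dy=2\pi a'b$, which gives \eqref{eq:band}.
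\end{proof}

The second lemma analyzes one uniform batch. From now on, $p=1/(16A^4)$.

\begin{lemma}\label{lem:round}
Let $0<\Delta\le1$, and let $\hat w$ be a unit vector with $\rho(\hat w,w^*)\le\Delta$. Draw $k\ge d$ independent points $x_1,\dots,x_k$ from $\mathcal D$ conditioned on $|\hat w\cdot x|<b$, where $b=2A\Delta$. Except with probability at most $(2/p)^de^{-pk/2}$, the unit vectors that classify all $k$ points correctly form a set of diameter at most $\Delta/4$.
\end{lemma}

\begin{proof}
Put $\alpha=\Delta/(8A)$. Call a unit vector $w$ \emph{far} if $\theta(w,w^*)>\alpha$. Say that $x$ \emph{refutes} $w$ if $(w\cdot x)(w^*\cdot x)<0$.

\medskip\noindent\textbf{One point refutes a fixed far vector with probability at least $p$.}
Given a far $w$, let $v$ be the unit vector at angle $\alpha$ from $w^*$ on a shortest arc to $w$. Every point that refutes $v$ also refutes $w$. This is clear if $w=-w^*$, and otherwise it holds because $v$ is a positive combination of $w^*$ and $w$.

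Choose a three-dimensional subspace $E$ containing $v,w^*,\hat w$. If $x$ refutes $v$ and $\|x_E\|\le1$, then $|w^*\cdot x|<|(w^*-v)\cdot x|\le\alpha$. Also $\|\hat w-w^*\|\le\theta(\hat w,w^*)\le A\Delta$ by \eqref{eq:wedge}. Therefore
\[
|\hat w\cdot x|<\alpha+A\Delta\le b,
\]
so all such $x$ lie in the margin. They have mass at least $\alpha/A$ by \eqref{eq:wedge}, and the margin has mass at most $Ab$ by \eqref{eq:band}. Each $x_j$ thus refutes $w$ with probability at least $\alpha/(A^2b)=p$.

\medskip\noindent\textbf{Only extreme rays need to be tested.}
Almost surely, every $d$ of the points are linearly independent, and every $w^*\cdot x_j$ is nonzero. Fact~\ref{fact:cone}, with $a_j=(w^*\cdot x_j)x_j$, then applies to the cone
\[
K=\{w\in\R^d:\text{no }x_j\text{ refutes }w\},
\]
which contains every consistent vector. Fix $d-1$ of the indices and condition on the corresponding points. Exactly two unit vectors are orthogonal to these points. Each of the two, if it is far, survives the other $k-d+1$ points with probability at most $(1-p)^{k-d+1}$. So the probability that $K$ has a far extreme ray is at most
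\[
2\binom{k}{d-1}(1-p)^{k-d+1}
\le2\Bigl(\frac2p\Bigr)^{d-1}\Bigl(1-\frac p2\Bigr)^k
\le\Bigl(\frac2p\Bigr)^de^{-pk/2}.
\]
The first inequality keeps one term of the binomial expansion of $\bigl(\frac p2+(1-p)\bigr)^k$.

If no extreme ray is far, they all lie in the cone $\{w:w\cdot w^*\ge\|w\|\cos\alpha\}$. This cone is convex because $\alpha<\pi/2$, so it contains $K$. By \eqref{eq:wedge}, the unit vectors of $K$ then have diameter at most $2A\alpha=\Delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
C_1=4A,\qquad C_2=1+\frac4p\log\frac2p,\qquad \Delta_i=2^{1-i},
\]
so that $b_i=2A\Delta_i$. The label count follows by summing the batch sizes. Applying $c\,\theta\le\rho$ to antipodal vectors gives $c\le1/\pi$, whence $\Delta_n\le2c\epsilon\le\epsilon$. Since $V_n$ contains both $w^*$ and the output, it is enough to show that $\diam V_n\le\Delta_n$. We have $\diam V_1=\Delta_1$, and on an efficient run
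\begin{equation}\label{eq:step}
\diam V_{i+1}=D_i(S_i^b)\le\beta\,D_i(S_i^u).
\end{equation}

\medskip\noindent\textbf{The case $\beta\le1/2$.}
Since $V_i(S_i^u)\subseteq V_i$, inequality \eqref{eq:step} gives $\diam V_{i+1}\le\frac12\diam V_i$. The claim follows on every efficient run.

\medskip\noindent\textbf{The case $\beta>1/2$.}
Let $F_i$ be the event that $\diam V_i\le\Delta_i$ and $D_i(S_i^u)>\Delta_i/4$. On an efficient run where no $F_i$ occurs, \eqref{eq:step} gives $\diam V_i\le\Delta_i$ for all $i$ by induction. It remains to bound $\Pr[F_i]$, which we do without conditioning on efficiency.

Condition on the history up to the choice of $\hat w_i$, and suppose that $\diam V_i\le\Delta_i$. Then $\rho(\hat w_i,w^*)\le\Delta_i$. As a uniform subset of an i.i.d.\ pool, $S_i^u$ is an i.i.d.\ sample from the margin. With $L_i=\log((1+n-i)/\delta)>0$, its size satisfies
\[
k_{i+1}\ge C_2(d+L_i)-1\ge\frac4p\,(d+L_i)\log\frac2p\ge d.
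\]
Lemma~\ref{lem:round} therefore gives
\[
\Pr[F_i]\le(2/p)^{d-2(d+L_i)}\le e^{-d-2L_i}=\frac{e^{-d}\delta^2}{(1+n-i)^2}.
\]
Hence $\sum_{i=1}^n\Pr[F_i]\le e^{-4}(\pi^2/6)\,\delta^2<\delta/4$, which proves the theorem.
\end{proof}

\subsection{Efficiency Relative to the Mean}\label{app:mean}

Suppose that $D_i(S_i^u)$ in \eqref{eq:eff} is replaced by $M_i=\mathbb E[D_i(S_i^u)\mid\mathcal G_i]$, where $\mathcal G_i$ is the history up to the choice of $\hat w_i$, with or without the pool $X_i$. Since $M_i\le\diam V_i$, the case $\beta\le1/2$ is unchanged.

For $\beta>1/2$, whenever $\diam V_i\le\Delta_i$ we have
\[
M_i\le\Delta_i/4+\Delta_i\Pr[F_i\mid\mathcal G_i].
\]
This is at most $\Delta_{i+1}$ unless $\Pr[F_i\mid\mathcal G_i]>1/4$. By Markov's inequality, the probability that this exception occurs for some $i$ is at most $4\sum_i\Pr[F_i]<\delta$. The same induction applies, so Theorem~\ref{thm:main} holds for this notion of efficiency with the same constants. \qed

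\end{document}
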